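# Approximability and Hardness in Markov α-Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning guarantees for general Markov games are often stated in terms of a parameter α that measures how far the game is from having an exact potential. They are useful only if α can be shown to be small. We determine how well this can be done in polynomial time. For games with discount factor γ and at most $m$ joint actions per state, we give an algorithm that returns a valid upper bound of order $\alpha^\theta$, where $\theta=\Omega\big((1-\gamma)/\log\frac{m}{1-\gamma}\big)$. Neither the exponent nor the prefactor depends on the number of states. Conversely, unless P = NP, no efficient algorithm attains an exponent above $O(\log(1/\gamma)/\log m)$, even for two players. The optimal exponent is therefore $\Theta((1-\gamma)/\log m)$ whenever $\gamma\ge1/2$ and $m\ge 1/(1-\gamma)$. We also show that a nearly optimal potential is always easy to find, and that a bound linear in α is available when every player influences every state.

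## 1 Introduction

Multi-agent reinforcement learning is used to model routing, communication networks and interacting robots. Its theory faces two obstacles. Stationary equilibria of general Markov games are intractable (Daskalakis et al., 2023). Markov potential games, in which independent policy gradient converges (Leonardos et al., 2022; Zhang et al., 2021), form a narrow class.

Markov α-potential games (Guo et al., 2023) lie between the two. Here a single function tracks the gain from every unilateral deviation up to an error α. Every finite game has such a parameter, and learning algorithms reach an equilibrium up to an error that vanishes with α. To obtain a guarantee for a given game, one must answer the following question: *if α is small, can this be certified efficiently?*

**Related Work.** In normal-form games, the nearest potential game is found by convex programming (Candogan et al., 2013). For Markov games, Guo et al. (2023) identify certification and the construction of potentials as a main challenge. They bound α for Markov congestion games and perturbed team games. For general games they propose a semi-infinite linear program whose value is an upper bound on α. They leave open how tight this bound is and whether it can be computed efficiently. Guo et al. (2024) derive analytic upper bounds for continuous-time games.

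Recent work sharpens the learning guarantees while taking α as given (Etesami, 2026; arXiv:2612.40623). The latter paper also converts a given α-potential into the value function of a stage reward, and we use its construction in Section 3.

On the single-agent side, Dadashi et al. (2019) describe the set of value functions of a Markov decision process (MDP). Kiefer and Tang (2020) study qualitative questions about whether a memoryless policy can separate two initial distributions. To our knowledge, neither a polynomial-time approximation guarantee nor a hardness result for α was known.

**Contribution.** We first compute a potential whose error is within a factor $9n/(1-\gamma)$ of optimal, where $n$ is the number of players (Proposition 3.1). Evaluating this error reduces to finding the width of the set of value functions of an MDP in a signed direction (Proposition 3.2).

Our first main result (Theorem 4.6) bounds this width by semidefinite programming. It yields a certificate of order $\alpha^\theta$ whose quality does not depend on the number of states. Our second main result (Theorem 5.1) shows that the exponent is optimal up to a constant factor when $m\ge1/(1-\gamma)\ge2$. It also shows that approximating α, or the value of the semi-infinite program, within any polynomial factor is NP-hard. In Section 6, we give a checkable condition under which α is approximated up to a multiplicative factor.

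## 2 Background

**Notation.** Functions on states are column vectors and signed measures are row vectors. Absolute values, minima and inequalities between vectors are entrywise. We write $e_s$ for a unit vector and $f1_E$ for the vector equal to $f$ on $E$ and to zero elsewhere. Functions of actions are extended to mixed actions by taking expectations.

**Markov Games.** A game has $n$ players, a finite state space $\mathcal S$, and action sets $\mathcal A_i(s)$. The joint action sets $\mathcal A(s)=\prod_i\mathcal A_i(s)$ have size at most $m$, where $m\ge2$. The transition law is $P(s,a)\in\Delta_{\mathcal S}$, the rewards are $r_i(s,a)\in[0,1]$, and the discount factor is $\gamma\in(0,1)$. All data are rational and given as tables. We set
$$H=\frac1{1-\gamma},\qquad B(s,a)=e_s^\top-\gamma P(s,a),$$
so that $\|B(s,a)\|_1\le2$.

A profile $\pi=(\pi_1,\dots,\pi_n)$ consists of stationary randomized policies. It induces a transition matrix $P_\pi$. The rows of $G_\pi=(I-\gamma P_\pi)^{-1}$ are nonnegative and sum to $H$. A reward $u$ has value function $V^u(\pi)=G_\pi u_\pi$, where $u_\pi(s)=u(s,\pi(s))$, and we write $V_i=V^{r_i}$. We denote the uniform profile by $\pi^\circ$. The profile $\pi^{s,a}$ plays $a$ at $s$ and follows $\pi^\circ$ elsewhere.

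**Approximate Potentials.** For a map Φ from profiles to $\mathbb R^{\mathcal S}$, let
$$\operatorname{err}(\Phi)=\sup_{i,\pi,\pi_i'}\big\|(V_i-\Phi)(\pi_i',\pi_{-i})-(V_i-\Phi)(\pi)\big\|_\infty,\qquad \alpha=\inf_\Phi\operatorname{err}(\Phi).$$
Taking $\Phi=0$ shows that $\alpha\le H$. Guo et al. (2023) restrict the infimum to a bounded equicontinuous class, and we drop this restriction. Our lower bounds hold for all maps Φ, and every potential we exhibit is the value function of a stage reward.

## 3 Single-Agent Viewpoint

**Finding a Potential.** Following Monderer and Shapley (1996), we add up the gains of the players as they move one at a time from $\pi^\circ$ to $\pi$. With $\pi^{(i)}=(\pi_1,\dots,\pi_i,\pi^\circ_{i+1},\dots,\pi^\circ_n)$, let
$$\Psi(\pi)=\sum_{i=1}^n\big[V_i(\pi^{(i)})-V_i(\pi^{(i-1)})\big],\qquad \phi(s,a)=B(s,a)\,\Psi(\pi^{s,a}).\tag{1}$$
The second formula is the test-policy construction of arXiv:2612.40623, applied here to an explicitly computable function.

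**Proposition 3.1.** *The reward φ is computable in polynomial time, $|\phi|\le2nH$, and $\operatorname{err}(V^\phi)\le 9nH\alpha$.*

**Evaluating the Potential.** It remains to estimate $\operatorname{err}(V^\phi)$, that is, how much player $i$ can change the value of the reward $u_i=r_i-\phi$.

A *test* is a tuple $(i,s,b,y)$. Here $b\in\mathcal A_i(s)$, and $y$ is a product distribution on $\mathcal A(s)$ in which each player is uniform on one or two actions. There are at most $n|\mathcal S|m^3$ tests.

Each test defines an MDP with reward $u_i$. Its only action at $s$ is $y$, and its actions at every other state are the joint actions. With $y'=(b,y_{-i})$, the value of the test is
$$Z=\max_\pi\big|u_i(s,y')-B(s,y')V^{u_i}(\pi)\big|,\tag{2}$$
where π ranges over the stationary policies of this MDP.

**Proposition 3.2.** *The largest test value satisfies $\tfrac12Z_{\max}\le\operatorname{err}(V^\phi)\le m^2H^2Z_{\max}$.*

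Both propositions are proved in Appendix A. Since $B(s,y')$ can have entries of both signs, (2) is not a standard planning problem. One policy has to raise the value of some states and lower that of others.

## 4 Certification

**Problem Formulation.** We ask for an upper bound that is always valid and is small whenever α is small.

**Definition 4.1 (Certifier).** A *certifier with exponent θ and prefactor $M$* takes a game and a rational accuracy $\eta\in(0,1)$. It runs in time polynomial in their bit length and returns $\hat\alpha$ with
$$\alpha\le\hat\alpha\le M(\alpha+\eta)^\theta .$$

By Section 3, it suffices to study the following quantity. Fix an MDP with at most $m$ actions per state, a reward with $|u|\le1$, and a row vector with $\|\ell\|_1\le1$. Let $\pi^\circ$ be the uniform policy, and define the *width*
$$W=\max_\pi\big|\ell\,(V^u(\pi)-V^u(\pi^\circ))\big|.$$

**Signed Flows.** Potential shaping (Ng et al., 1999) leaves $W$ unchanged, so we may replace $u$ by its advantage under $\pi^\circ$. Let $G=G_{\pi^\circ}$ and
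$$A(s,a)=u(s,a)-B(s,a)V^u(\pi^\circ),\quad K(s,a)=\gamma\big(P(s,a)-P(s,\pi^\circ(s))\big)G,\quad \lambda=\ell G.\tag{3}$$
The entry $K(s,a;t)$ is the change in discounted visits to $t$ caused by playing $a$ once at $s$. We have $|A|\le2H$, $\|K(s,a)\|_1\le2H$ and $\|\lambda\|_1\le H$. Both $A(s,\cdot)$ and $K(s,\cdot)$ average to zero under $\pi^\circ$.

Since $I-\gamma P_\pi=(I-K_\pi)G^{-1}$, the signed occupancy measure $f=\ell G_\pi$ is the unique solution of the first equation below, and it satisfies the second:
$$f=\lambda+fK_\pi,\qquad \ell\,(V^u(\pi)-V^u(\pi^\circ))=fA_\pi.\tag{4}$$

A *flow* is a real row vector $x$ indexed by state-action pairs. We write
$$[x](s)=\sum_a|x(s,a)|,\qquad xK=\sum_{s,a}x(s,a)K(s,a),\qquad xA=\sum_{s,a}x(s,a)A(s,a),$$
and define
$$N_1(f)=\max_{[x]\le|f|}|xA|,\qquad N_{k+1}(f)=\max_{[x]\le|f|}N_k(xK).\tag{5}$$
Thus $N_k(\lambda)$ is the largest effect of a chain of $k$ deviations from $\pi^\circ$, when actions and signs may be chosen anew at every link. Long chains cannot be ignored.

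**Example 4.2.** For $j\le k$, let the two actions at $p_j$ and at $q_j$ lead to $p_{j+1}$ and $q_{j+1}$. The states $p_{k+1}$ and $q_{k+1}$ lead to a sink, and the only reward is 1 at $p_{k+1}$. Take $\ell=(e_{p_1}-e_{q_1})^\top/2$. The uniform policy forgets its starting state after one step, and $N_j(\lambda)=0$ for all $j<k$. However, keeping the two lanes apart gives $W=\gamma^k/2$.

**Comparison with the Width.** The series $\sum_k\lambda K_\pi^kA_\pi$ suggested by (4) may diverge. Nevertheless, short chains control the width up to an exponentially small error.

**Proposition 4.3.** *For every integer $J\ge0$, with an empty maximum read as zero,*
$$W\le 2H^2\Big(\frac{4H}{4H+1}\Big)^J+(9H)^J\max_{1\le k\le J}N_k(\lambda).$$

For the converse, a stationary policy must act in the same way each time it visits a state, so different chains can cancel. We prevent this by running the $k$ links at geometrically decreasing amplitudes.

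**Proposition 4.4.** *For every $k\ge1$, we have $N_k(\lambda)\le(128mH)^k\sqrt{HW}$.*

**Semidefinite Relaxation.** We replace the $j$-th flow in (5) by a matrix $X_j$ indexed by state-action pairs. For a small $\xi>0$, consider
$$\max_{X_1,\dots,X_k\succeq0}A^\top X_kA\quad\text{s.t.}\quad\sum_aX_j\big((s,a),(s,a)\big)\le v_{j-1}(s)^2+\xi\quad\forall j,s.\tag{SDP}$$
Here $v_0=|\lambda|$, and $v_j\ge0$ is defined by $v_j(s)^2=(K^\top X_jK)(s,s)$. The constraints are therefore linear. As in the cut-norm algorithm of Alon and Naor (2006), Grothendieck's inequality bounds the loss independently of the dimension.

**Proposition 4.5.** *In time polynomial in the size of the MDP and of $\ell$, in $k$, and in $\log(1/\eta)$, one can compute $\hat N_k$ with*
$$N_k(\lambda)\le \hat N_k\le(2\sqrt m)^kN_k(\lambda)+\eta.$$

Combining these results gives our first main theorem.

**Theorem 4.6.** *There is a deterministic certifier with*
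$$\theta=\frac1{40H\ln(48mH)},\qquad M=54\,n\,m^2H^5 .$$
*Its output also satisfies $\operatorname{err}(V^\phi)\le\hat\alpha$ for the stage reward φ in (1).*

The proofs for this section are in Appendix B.

## 5 Hardness

The exponent in Theorem 4.6 deteriorates with the horizon and the number of actions. Both effects are unavoidable.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following hold for every rational $\gamma\in(0,1)$, already for two-player games.*

*(a) Fix $m\ge2$ and let $\chi=\ln(1/\gamma)/\ln m$. Unless P = NP, no certifier has exponent $\theta>C\chi/(1+C\chi)$, even if its prefactor is polynomial in the size of the game.*

*(b) For every $\varepsilon\in(0,\gamma^5/4)$, there is an $m$ for which it is NP-hard to distinguish $\alpha\le\varepsilon$ from $\alpha\ge\gamma^5/4$.*

The threshold in (a) is always below one, so α cannot be approximated within any polynomial factor. Part (b) shows that no nontrivial guarantee holds uniformly in $m$. In the reduction, the upper bounds on α are witnessed by $\Phi=0$. The theorem therefore also applies to the restricted infimum of Guo et al. (2023) and to the value of their semi-infinite program.

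The proof, given in Appendix C, lets the first player choose between two starting states. The second player can keep the resulting state distributions apart only by solving an instance of Label Cover.

**Corollary 5.2.** *Assume P ≠ NP and $\gamma\ge1/2$. Let $\theta^*(m,\gamma)$ be the supremum of the exponents of certifiers with polynomial prefactor. Then*
$$\frac{1-\gamma}{40\ln\big(48m/(1-\gamma)\big)}\le\theta^*(m,\gamma)\le\frac{2C(1-\gamma)}{\ln m}.$$
*In particular, $\theta^*(m,\gamma)=\Theta\big((1-\gamma)/\ln m\big)$ for $m\ge1/(1-\gamma)$.*

This follows from Theorems 4.6 and 5.1, since $\ln(1/\gamma)\le2(1-\gamma)$ for $\gamma\ge1/2$.

## 6 Strongly Coupled Games

The hard instances hide the influence of a player behind long chains. The difficulty disappears when all influence is direct. With $K$ defined by (3) for the game itself, let
$$\kappa=\min_{i,t}\ \max_{s\ne t,\ b\in\mathcal A_i(s)}\big|K\big(s,(b,\pi^\circ_{-i}(s));t\big)\big|.$$
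Let $A_i$ be the advantage of $u_i$ under $\pi^\circ$, and let $\beta=\max_i\|A_i\|_\infty$. Both κ and β are computable in polynomial time. By definition,
$$r_i(s,a)=\phi(s,a)+B(s,a)V^{u_i}(\pi^\circ)+A_i(s,a).$$
Thus each reward is the sum of a common reward, a potential shaping term, and a remainder of size at most β.

**Proposition 6.1.** *Let $|\mathcal S|\ge2$. Then*
$$\frac{\kappa\,\beta}{36nH^2}\le\alpha\le2H\beta .$$
*If every player has at least two actions at every state, then $\kappa>0$ for almost every transition law.*

The proof is in Appendix D. Guo et al. (2023) show that perturbed team games have small α. When κ is bounded below, Proposition 6.1 gives the converse up to potential shaping.

## 7 Limitations and Future Work

For $m$ much smaller than $H$, the bounds in Corollary 5.2 differ by a factor of up to order $\log H$, and we do not close this gap. The constants in Theorem 4.6 are not optimized, and its guarantee is informative only for very small α. Our input is a table over joint actions, so succinctly described games with many players require other methods. Finally, we assume a known transition law. Certifying α from sampled trajectories remains open.

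## 8 Summary

We studied the complexity of certifying that a Markov game is close to a potential game. A nearly optimal potential can be found in polynomial time. Its error, however, can in general be certified only up to a power of α. We gave an algorithm whose guarantee is independent of the number of states, and showed that its exponent has the optimal order when $m\ge1/(1-\gamma)\ge2$. For strongly coupled games, we showed that α is comparable to an explicit distance from a team game, up to potential shaping.

## A Proofs for Section 3

### A.1 Proof of Proposition 3.1

Formula (1) requires polynomially many policy evaluations, and $\|\Psi\|_\infty\le nH$ gives $|\phi|\le2nH$.

Fix Φ with $\operatorname{err}(\Phi)=\varepsilon<\infty$. After subtracting a constant vector, we may assume $\Phi(\pi^\circ)=0$. Telescoping gives $\|\Psi(\pi)-\Phi(\pi)\|_\infty\le n\varepsilon$. Let $\psi_s(\pi)=B(s,\pi(s))\Phi(\pi)$. Then
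$$|\phi(s,a)-\psi_s(\pi^{s,a})|\le2n\varepsilon.\tag{6}$$

By the Bellman equation, for every player $i$,
$$\psi_s(\pi)=r_i(s,\pi(s))-B(s,\pi(s))\,(V_i-\Phi)(\pi).$$
Draw $a_i\sim\pi_i(s)$, and replace $\pi_i$ by the policy that plays $a_i$ at $s$ and is uniform elsewhere. The vector $V_i-\Phi$ changes by at most ε, while $r_i(s,\cdot)$ and $B(s,\cdot)$ keep their expectations. Hence the expectation of $\psi_s$ changes by at most $2\varepsilon$.

Doing this for all players in turn and using (6), we get $|\psi_s(\pi)-\phi(s,\pi(s))|\le4n\varepsilon$. Since $\Phi(\pi)=G_\pi\psi(\pi)$, it follows that $\|V^\phi(\pi)-\Phi(\pi)\|_\infty\le4nH\varepsilon$. Therefore $\operatorname{err}(V^\phi)\le(1+8nH)\varepsilon$. Taking the infimum over Φ finishes the proof. ∎

### A.2 Proof of Proposition 3.2

**Step 1: Bellman residuals.** Let $\bar Z$ be the supremum of
$$\big|u_i(s,y')-B(s,y')V^{u_i}(\pi)\big|,\qquad y'=(b,\pi_{-i}(s)),\tag{7}$$
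over all $i,s,b$ and all profiles π. For $\pi'=(\pi_i',\pi_{-i})$, we have
$$(I-\gamma P_{\pi'})\big(V^{u_i}(\pi')-V^{u_i}(\pi)\big)=(u_i)_{\pi'}-(I-\gamma P_{\pi'})V^{u_i}(\pi).$$
Each entry on the right is an average of the residuals in (7), and each such residual occurs as an entry for some $\pi_i'$. Hence $\bar Z/2\le\operatorname{err}(V^\phi)\le H\bar Z$.

**Step 2: Varying one state.** Fix the policy outside a state $s$. Let $g(t)$ be the expected discounted $u_i$-reward collected from $t$ before the first visit to $s$. Let $h(t)$ be the expected discount factor at that visit. Thus $g(s)=0$ and $h(s)=1$. If the distribution $y$ is played at $s$, then
$$V^{u_i}=g+\frac{R(y)}{D(y)}\,h,\qquad R(y)=u_i(s,y)+\gamma P(s,y)g,\qquad D(y)=1-\gamma P(s,y)h\in[1/H,1].$$
This is the line theorem of Dadashi et al. (2019).

The ratio $R(y)/D(y)$ is a weighted average of its values at pure actions. Applying this one state at a time shows that the maximum in (2) is attained by a policy that is deterministic outside the test state. Such a policy is a profile of the game. So $Z_{\max}$ is the supremum of (7) over the profiles for which $\pi(s)$ is a test distribution. In particular, $Z_{\max}\le\bar Z$.

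**Step 3: Test distributions suffice.** With $y=\pi(s)$, the residual (7) equals $|q(y)|/D(y)$, where
$$q(y)=R(y')D(y)-D(y')R(y).$$
This polynomial has degree at most two in the mixed action of each player.

A polynomial $p$ of degree at most two on a simplex can be written as
$$p(z)=\sum_{a,a'}z_az_{a'}\Big[2p\big(\tfrac{e_a+e_{a'}}2\big)-\tfrac12p(e_a)-\tfrac12p(e_{a'})\Big].$$
So $\sup|p|$ is at most three times the maximum of $|p|$ over vertices and midpoints of edges.

At most $\log_2m$ players have more than one action at $s$. Applying the last bound to each of them loses a factor of at most $3^{\log_2m}\le m^2$. At test distributions we have $|q|\le Z_{\max}$, because $D\le1$. Since $D\ge1/H$, we get $\bar Z\le m^2HZ_{\max}$. Together with Step 1, this proves the claim. ∎

## B Proofs for Section 4

### B.1 Preliminaries

The functions $N_k$ are absolutely homogeneous and satisfy
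$$|f|\le|g|+|h|\ \Longrightarrow\ N_k(f)\le N_k(g)+N_k(h),\tag{8}$$
$$N_k(f)\le(2H)^k\|f\|_1,\qquad|fA_\pi|\le N_1(f),\qquad N_k(fK_\pi)\le N_{k+1}(f).\tag{9}$$
For (8), split a flow with $[x]\le|g|+|h|$ proportionally at each state and use induction on $k$. The first bound in (9) also follows by induction. For the other two, take $x(s,a)=f(s)\pi(a|s)$. In particular, $N_k$ is a seminorm that is monotone in $|f|$.

We use the following form of Grothendieck's inequality (see Alon and Naor, 2006).

**Theorem B.1.** *For every real matrix $(c_{pt})$ and all Euclidean vectors $z_p,\zeta_t$ of norm at most one,*
$$\sum_{p,t}c_{pt}\langle z_p,\zeta_t\rangle\le2\max_{\sigma_p,\sigma'_t\in\{\pm1\}}\sum_{p,t}c_{pt}\sigma_p\sigma'_t.$$

### B.2 Proof of Proposition 4.3

Fix π and let $f=\ell G_\pi$, so that $\|f\|_1\le H$. We remove from $f$, in rounds, the states on which it is dominated by a short chain. Starting from $E_0=\emptyset$, set
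$$g_j=f1_{E_j},\qquad q_j=\lambda+g_jK_\pi,\qquad E_{j+1}=E_j\cup\{s:|f(s)|\le4H|q_j(s)|\}.$$

**Step 1: Each round removes a fixed fraction of the mass.** Let $F=E_{j+1}\setminus E_j$ and $U=\mathcal S\setminus E_{j+1}$. In this step, the subscripts $F$ and $U$ denote subvectors and blocks of $K_\pi$. Restricting (4) to $U$ gives
$$f_U(I-K_{UU})=(q_j)_U+f_FK_{FU}.\tag{10}$$

Let σ follow π on $U$ and $\pi^\circ$ elsewhere. The rows of $K_\sigma$ outside $U$ vanish, so $I-K_\sigma$ is block triangular. Hence $(I-K_{UU})^{-1}$ exists and is the $U\times U$ block of
$$(I-K_\sigma)^{-1}=(I-\gamma P_{\pi^\circ})G_\sigma .$$
The rows of $(I-K_\sigma)^{-1}$ outside $U$ are rows of the identity. So $K_{FU}(I-K_{UU})^{-1}$ is the $F\times U$ block of
$$K_\pi(I-K_\sigma)^{-1}=\gamma(P_\pi-P_{\pi^\circ})G_\sigma .$$

The rows of both displayed matrices have $\ell_1$-norm at most $2H$. On $U$ we have $|q_j|\le|f|/(4H)$. Thus (10) yields
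$$\|f_U\|_1\le\tfrac12\|f_U\|_1+2H\|f_F\|_1,$$
that is, $\|f_U\|_1\le4H\|f_F\|_1$. Since $U\cup F=\mathcal S\setminus E_j$, induction gives
$$\|f-g_J\|_1\le H\Big(\frac{4H}{4H+1}\Big)^J.\tag{11}$$

**Step 2: The removed part is controlled by short chains.** Let $\nu=\max_{k\le J}N_k(\lambda)$ and $b_j=\max_{k\le J+1-j}N_k(g_j)$, so that $b_0=0$. By construction,
$$|g_{j+1}|\le|g_j|+4H|\lambda|+4H|g_jK_\pi|.$$
For $j<J$, (8) and (9) give $b_{j+1}\le(1+4H)b_j+4H\nu$. Hence $N_1(g_J)=b_J\le(9H)^J\nu$.

Finally, $|fA_\pi|\le2H\|f-g_J\|_1+N_1(g_J)$. The claim follows from (4) and (11). ∎

### B.3 Proof of Proposition 4.4

We may assume $N_k(\lambda)>0$.

**Step 1: Flows that come from stationary policies.** We claim that every flow satisfies
$$[x]\le\frac{|\lambda+xK|}{2m}\ \Longrightarrow\ |xA|\le W.\tag{12}$$
Let $f=\lambda+xK$ and $y(s,a)=x(s,a)/f(s)$, with $y(s,\cdot)=0$ if $f(s)=0$. Since $\sum_a|y(s,a)|\le1/(2m)$ and $\pi^\circ(a|s)\ge1/m$, the formula
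$$\pi(a|s)=\Big(1-\sum_{a'}y(s,a')\Big)\pi^\circ(a|s)+y(s,a)$$
defines a policy. As $K$ and $A$ average to zero under $\pi^\circ$, we have $fK_\pi=xK$ and $fA_\pi=xA$. Hence $f$ solves (4), which proves (12).

**Step 2: A majorant.** Let $\Lambda=4mH$ and $\bar K(s,t)=\max_a|K(s,a;t)|$. The row sums of $\bar K$ are at most $\Lambda/2$. Therefore $\mu=\sum_{j\ge0}|\lambda|(\bar K/\Lambda)^j$ satisfies $\mu\ge|\lambda|$, $\|\mu\|_1\le2H$ and $\mu\bar K\le\Lambda\mu$. Consequently,
$$[x]\le\rho\mu\ \Longrightarrow\ |xK|\le\Lambda\rho\mu.\tag{13}$$

**Step 3: Construction.** We choose scales $\rho_j$ and flows $x_j$ for $j=1,\dots,k$, starting from $\rho_0=1/\Lambda$. For $0\le j<k$, write
$$f_j=\lambda+\sum_{l=1}^j x_lK,\qquad w_j=\min(|f_j|,\Lambda\rho_j\mu),\qquad\tau_j=N_{k-j}(w_j).$$
In particular, $\tau_0=N_k(\lambda)$.

In round $j$, let $E^d=\{s:w_{j-1}(s)>4^{-d}\Lambda\rho_{j-1}\mu(s)\}$ for $d\ge1$. Considering for each state the least $d$ with $s\in E^d$, we see that
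$$w_{j-1}\le\sum_{d\ge1}4^{1-d}\Lambda\rho_{j-1}\,\mu1_{E^d},$$
where finitely many terms suffice. By (8) and $\sum_d2^{-d}=1$, some term, with index $d_j$, has $N_{k-j+1}$-seminorm at least $2^{-d_j}\tau_{j-1}$. Set $E_j=E^{d_j}$ and $\rho_j=4^{-d_j-1}\rho_{j-1}$. Then
$$|f_{j-1}|\ge4\Lambda\rho_j\mu\ \text{ on }E_j,\qquad N_{k-j+1}(\rho_j\mu1_{E_j})\ge\frac{2^{-d_j}\tau_{j-1}}{16\Lambda}.\tag{14}$$

Let $z$ be a flow with $[z]\le\rho_j\mu1_{E_j}$ that attains $N_{k-j+1}(\rho_j\mu1_{E_j})$ in (5). We take $x_j=\pm z$, with the sign chosen as follows.

- Suppose $j<k$. We have $|zK|\le\max(|f_{j-1}+zK|,|f_{j-1}-zK|)$, and (13) gives $|zK|\le\Lambda\rho_j\mu$. So $|zK|$ is at most the sum of the two candidates for $w_j$. By (8), one sign gives $\tau_j\ge\frac12N_{k-j}(zK)$.
- Suppose $j=k$. Set $\tau_k=|zA|$, and choose the sign so that $|(x_1+\dots+x_k)A|\ge\tau_k$.

In both cases $\tau_j\ge2^{-d_j}\tau_{j-1}/(32\Lambda)$. With $\Delta=\sum_jd_j$, we obtain
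$$2^{-\Delta}(32\Lambda)^{-k}\tau_0\le\tau_k\le2H\rho_k\|\mu\|_1\le H4^{-\Delta}.\tag{15}$$

**Step 4: The sum comes from a stationary policy.** Let $x=x_1+\dots+x_k$. If $s$ lies in no $E_j$, then $[x](s)=0$. Otherwise, let $j$ be the least index with $s\in E_j$. Since $\sum_{l\ge j}\rho_l\le2\rho_j$, (13) and (14) give
$$[x](s)\le2\rho_j\mu(s),\qquad|\lambda+xK|(s)\ge|f_{j-1}(s)|-2\Lambda\rho_j\mu(s)\ge2\Lambda\rho_j\mu(s).$$
As $\Lambda\ge2m$, (12) applies, and $W\ge|xA|\ge\tau_k>0$.

The upper bound in (15) gives $2^\Delta\le\sqrt{H/\tau_k}$. The lower bound then yields
$$\tau_0\le(32\Lambda)^k\sqrt{H\tau_k}\le(128mH)^k\sqrt{HW}.\qquad∎$$

### B.4 Proof of Proposition 4.5

Let OPT be the value of (SDP).

**Step 1: Relaxation.** Let $x_1,\dots,x_k$ be flows attaining $N_k(\lambda)$ in the recursion (5). Since $\sum_ax_j(s,a)^2\le[x_j](s)^2$, the matrices $X_j=x_j^\top x_j$ are feasible. Hence $\sqrt{\mathrm{OPT}}\ge N_k(\lambda)$.

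**Step 2: Rounding.** This step is Krivine's (1974) lattice form of Grothendieck's inequality, and we include the argument. Fix a feasible point, and put $\epsilon=(2H)^k|\mathcal S|\sqrt\xi$. Write $X_j$ as the Gram matrix of vectors $z_{s,a}$. By Cauchy–Schwarz,
$$\sum_a\|z_{s,a}\|\le\sqrt m\,\big(v_{j-1}(s)+\sqrt\xi\big).\tag{16}$$

Let $j<k$. Since $v_j(t)=\|\sum_{s,a}K(s,a;t)z_{s,a}\|$, there are unit vectors $\zeta_t$ with $v_j(t)=\sum_{s,a}K(s,a;t)\langle z_{s,a},\zeta_t\rangle$. By Hahn–Banach, there is a column vector $y$ with $v_jy=N_{k-j}(v_j)$ and $gy\le N_{k-j}(g)$ for all $g$.

Apply Theorem B.1 to the matrix with entries $\|z_{s,a}\|K(s,a;t)y(t)$. This gives signs $\sigma'_t$ and a flow $x(s,a)=\pm\|z_{s,a}\|$ such that
$$N_{k-j}(v_j)\le2\sum_t\sigma'_t\,(xK)(t)\,y(t)\le2N_{k-j}(xK)\le2N_{k-j+1}([x]).$$
The second inequality uses that $N_{k-j}(g)$ depends only on $|g|$. By (8), (9) and (16),
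$$N_{k-j}(v_j)\le2\sqrt m\,\big(N_{k-j+1}(v_{j-1})+\epsilon\big).$$

For $j=k$, the triangle inequality and (16) give
$$\sqrt{A^\top X_kA}\le\sum_{s,a}|A(s,a)|\,\|z_{s,a}\|\le\sqrt m\,\big(N_1(v_{k-1})+\epsilon\big).$$
Altogether, $\sqrt{\mathrm{OPT}}\le(2\sqrt m)^k(N_k(\lambda)+k\epsilon)$.

**Step 3: Running time.** Choose ξ of polynomial bit length such that $(2\sqrt m)^kk\epsilon\le\eta/2$. The feasible set contains the Frobenius ball of radius $\xi/(2m)$ around $X_1=\dots=X_k=\frac{\xi}{2m}I$. It lies in a ball whose radius has polynomial bit length, because
$$\operatorname{tr}X_1\le H^2+|\mathcal S|\xi,\qquad\operatorname{tr}X_{j+1}\le\|K\|_F^2\operatorname{tr}X_j+|\mathcal S|\xi.$$
The ellipsoid method (Grötschel et al., 1988) therefore approximates OPT to any exponentially small additive error in polynomial time. This yields a rational $\hat N_k\in[\sqrt{\mathrm{OPT}},\sqrt{\mathrm{OPT}}+\eta/2]$. ∎

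### B.5 Proof of Theorem 4.6

**Step 1: Bounding one width.** Let
$$\hat W=\min_{0\le J\le\lceil\log_2(1/\eta)\rceil}\Big\{2H^2\Big(\frac{4H}{4H+1}\Big)^J+(9H)^J\max_{k\le J}\hat N_k\Big\}.$$
By Propositions 4.3 and 4.5, $\hat W\ge W$. We claim that $\hat W\le5H^2w^\theta$, where $w=W+\eta$. If $w\ge1$, take $J=0$.

Otherwise, let $Q=48mH$. Propositions 4.4 and 4.5 give $\hat N_k\le2(256m^{3/2}H)^k\sqrt{Hw}$. So the expression in braces is at most
$$2H^2e^{-J/(5H)}+2Q^{2J}\sqrt{Hw}.$$
Take $J=\lfloor\ln(1/w)/(8\ln Q)\rfloor$, which lies in the allowed range. The second term is at most $2\sqrt H\,w^{1/4}$, and the first is at most $2e^{1/5}H^2w^\theta$. Since $\theta\le1/4$, the claim follows.

**Step 2: Combining the tests.** For each test, apply Step 1 to its MDP with $u=u_i/(3nH)$ and $\ell=B(s,y')/2$. Let $z^\circ$ be the absolute value in (2) under the uniform policy. The triangle inequality gives
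$$Z\le z^\circ+6nHW,\qquad z^\circ\le Z,\qquad6nHW\le2Z.$$
The algorithm returns
$$\hat\alpha=m^2H^2\max_{\text{tests}}\big(z^\circ+6nH\hat W\big).$$
It solves polynomially many semidefinite programs of polynomial size. By Proposition 3.2, $\hat\alpha\ge\operatorname{err}(V^\phi)\ge\alpha$.

Conversely, Propositions 3.1 and 3.2 give $Z\le18nH\alpha$. Hence $W\le6\alpha$, and $\hat W\le6H^2(\alpha+\eta)^\theta$ because $6^\theta\le6/5$. Since $\alpha\le H$, we also have $z^\circ\le18nH^2\alpha^\theta$. Therefore $\hat\alpha\le54nm^2H^5(\alpha+\eta)^\theta$. ∎

## C Proof of Theorem 5.1

A Label Cover instance consists of a bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$, alphabets $\Sigma_{\mathcal U}$ and $\Sigma_{\mathcal V}$, and a map $c_e:\Sigma_{\mathcal U}\to\Sigma_{\mathcal V}$ for each edge. A labeling σ satisfies the edge $e=(u,v)$ if $c_e(\sigma(u))=\sigma(v)$.

**Theorem C.1** (Arora et al., 1998; Raz, 1998). *There is a constant $c_0$ such that the following holds for each $\delta\in(0,1/2]$. For instances with alphabets of size at most $\delta^{-c_0}$, it is NP-hard to distinguish whether some labeling satisfies all edges (YES), or every labeling satisfies at most a δ fraction of them (NO).*

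Fix δ with $\sqrt\delta$ rational. Let $d=\lceil c_0\ln(1/\delta)/\ln m\rceil$ and $T=d+3$. Identify $\Sigma_{\mathcal V}$ with a subset of $\{0,1\}^b$, where $b=\lceil\log_2|\Sigma_{\mathcal V}|\rceil$. A random vertex always means an endpoint of a uniformly random edge.

**Step 1: A gadget.** The gadget has entry states $p,q$ and exit states $p',q'$. Only player 2 makes choices in it.

- From $p$, the game moves to the root of a tree attached to a random $u\in\mathcal U$. The tree is $m$-ary of depth $d$, and its leaves are mapped onto $\Sigma_{\mathcal U}$. Player 2 descends it and thereby selects a label $\sigma(u)$.
- From a leaf, a random edge $e=(u,v)$ at $u$ and a uniform $y\in\{0,1\}^b$ are drawn. The game moves to the state $(v,y,\omega)$, where $\omega=\langle y,c_e(\sigma(u))\rangle\bmod2$.
- From $q$, the game passes through $d+1$ waiting states. It then moves to $(v,y,\omega)$ with a random $v\in\mathcal V$ and independent uniform $y$ and ω.
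- At $(v,y,\omega)$, player 2 chooses between $p'$ and $q'$.

Every passage takes exactly $T$ steps. Let
$$g=\Pr(p'\mid p)-\Pr(p'\mid q),$$
and let $g^*$ be the maximum of $|g|$ over policies. The gadget is acyclic, so $g$ is affine in the mixed action at each state, and $g^*$ is attained by a deterministic policy. Swapping the two exits changes the sign of $g$.

Fix a labeling σ of $\mathcal U$, and let $\nu_v$ be the law of $c_e(\sigma(u))$ for a random edge at $v$. The best choice of exits attains the total variation distance between the two laws of $(v,y,\omega)$. This distance is
$$\frac12\,\mathbb E_{v,y}\Big|\sum_z\nu_v(z)(-1)^{\langle y,z\rangle}\Big|.$$
In the YES case, some σ makes every $\nu_v$ a point mass, so $g^*=1/2$. In the NO case, Cauchy–Schwarz and Parseval's identity bound the distance by
$$\frac12\Big(\mathbb E_v\sum_z\nu_v(z)^2\Big)^{1/2}\le\frac12\Big(\mathbb E_v\max_z\nu_v(z)\Big)^{1/2}\le\frac{\sqrt\delta}2 .$$
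The last inequality holds because $\mathbb E_v\max_z\nu_v(z)$ is the fraction of edges satisfied by the best extension of σ to $\mathcal V$.

**Step 2: The game.** Connect $k$ copies of the gadget in series, so that the exits of one copy are the entries of the next. Their biases multiply, as in the XOR lemma of Sahai and Vadhan (2003).

At a new state $s_0$, player 1 chooses between the two entries of the first copy. Player 1 receives reward 1 at the last exit $p'$, both last exits lead to a sink, and all other rewards are zero. In particular, $V_2=0$. Each state has at most $m$ joint actions.

Copy $j$ maps the signed measure $e_p-e_q$ to $g_j(e_{p'}-e_{q'})$. The gain of player 1 from choosing $p$ over $q$ is therefore
$$F(\pi_2)=\gamma^{1+kT}\prod_{j=1}^kg_j.$$
Its extreme values are $\pm F^*$, where $F^*=\gamma(\gamma^Tg^*)^k$. We claim that
$$F^*/2\le\alpha\le\operatorname{err}(0)\le F^*.\tag{17}$$

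The upper bound holds because player 1 affects the value only at $s_0$. For the lower bound, choose $\pi_2^\pm$ with $F(\pi_2^\pm)=\pm F^*$ and consider the cycle
$$(q,\pi_2^+)\to(p,\pi_2^+)\to(p,\pi_2^-)\to(q,\pi_2^-)\to(q,\pi_2^+).$$
At $s_0$, the gains of the deviating players sum to $2F^*$, while the increments of any Φ sum to zero. Thus $4\operatorname{err}(\Phi)\ge2F^*$.

**Step 3: Proof of (b).** Take $k=1$, $\sqrt\delta\le\varepsilon$ and $m\ge\delta^{-c_0}$, so that $T=4$. By (17), $\alpha\ge\gamma^5/4$ in the YES case and $\alpha\le\varepsilon$ in the NO case.

**Step 4: Proof of (a).** Let $C=2c_0$, $\rho_1=\gamma^T/2$ and $\rho_0=\rho_1\sqrt\delta$. As $\delta\to0$,
$$\frac{\ln(1/\rho_1)}{\ln(1/\rho_0)}\longrightarrow\frac{c_0\chi}{c_0\chi+1/2}=\frac{C\chi}{1+C\chi}.$$
If θ exceeds this limit, we can fix δ such that $\rho_0^\theta<\rho_1$.

Let $k$ be the size of the Label Cover instance. The game then has size polynomial in $k$. Run the certifier with $\eta=\rho_0^k$. By (17), it returns
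$$\hat\alpha\ge\tfrac\gamma2\rho_1^k\quad\text{(YES)},\qquad\hat\alpha\le\operatorname{poly}(k)\,(2\rho_0^k)^\theta\quad\text{(NO)}.$$
These ranges are disjoint for all large $k$. The certifier thus solves the problem of Theorem C.1 in polynomial time, which implies P = NP. ∎

## D Proof of Proposition 6.1

**Step 1: Upper bound.** We have $V^{u_i}(\pi)-V^{u_i}(\pi^\circ)=G_\pi(A_i)_\pi$, which has sup-norm at most $H\beta$. Hence $\alpha\le\operatorname{err}(V^\phi)\le2H\beta$.

**Step 2: Lower bound.** Fix $i$, $t$ and $a\in\mathcal A(t)$. For $\pi=\pi^{t,a}$, both $K_\pi$ and $(A_i)_\pi$ vanish outside row $t$. Since $G_\pi=G(I-K_\pi)^{-1}$,
$$V^{u_i}(\pi^{t,a})-V^{u_i}(\pi^\circ)=c\,Ge_t,\qquad c=\frac{A_i(t,a)}{1-K(t,a;t)}.$$
The denominator equals $G(t,t)-\gamma P(t,a)Ge_t$, a difference of two numbers in $[0,H]$. Thus $|A_i(t,a)|\le H|c|$.

Choose $s\ne t$ and $y'=(b,\pi^\circ_{-i}(s))$ with $|K(s,y';t)|\ge\kappa$. The signed residuals in (7) at $\pi^{t,a}$ and at $\pi^\circ$ differ by
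$$-c\,B(s,y')Ge_t=c\,K(s,y';t).$$
Each is at most $\bar Z\le2\operatorname{err}(V^\phi)\le18nH\alpha$ in absolute value. Therefore $\kappa|c|\le36nH\alpha$, and $\kappa\beta\le36nH^2\alpha$.

**Step 3: Genericity.** Each entry in the definition of κ is a rational function of $P$. It is nonzero almost everywhere once it is nonzero for one transition law. Schlaginhaufen and Kamgarpour (2023) use the same one-witness argument for rank conditions on potential shaping.

Fix $i$ and $s\ne t$. Let all transitions be uniform, except that $P(s,a)$ is perturbed by $h(a_i)(e_t-e_s)^\top$. Here $h$ is small, not identically zero, and has mean zero. Then $P_{\pi^\circ}$ has uniform rows, so $(e_t-e_s)^\top G=(e_t-e_s)^\top$. It follows that $K(s,(b,\pi^\circ_{-i}(s));t)=\gamma h(b)$, which is nonzero for some $b$. A finite union of null sets over the pairs $(i,t)$ finishes the proof. ∎
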